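# Feasible Search Behavior without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker inspects options one at a time, at a cost, and then chooses one. We ask what she can be induced to do when values and signals may be correlated across options and information may arrive before search. For values in $[0,1]$ with given means, we characterize all feasible distributions of ordered search paths and choices by a linear system, for arbitrary means and costs. Inspection probabilities, choice probabilities and welfare are restricted only by accounting constraints and a budget constraint. This second result requires that no option's cost exceed its mean, and that either expected search costs be at least three times the largest cost or costs be equal and at most $\sqrt2-1$, a sharp constant. For any fixed prior under which full information is worth at least three times the largest cost, a static budget gives the upper frontier of search to within one inspection. Under a further condition on the prior, it gives the frontier exactly. We apply these results to platform design and to the identification of search costs.

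**Keywords:** Search, correlated information, information design, partial identification.

## 1 Introduction

An analyst who sees consumers click through product pages rarely knows what they learn there. Sato and Shirakawa (2026), henceforth SS, therefore ask which behaviors in Weitzman's (1979) search model are consistent with *some* information structure. For binary rewards with overlapping ranges of reservation values, they show that the feasible inspection probabilities form a polytope. Under a symmetry condition they also characterize choices.

Their analysis assumes that rewards and signals are independent across options. This is a substantive restriction on information: one page may describe a rival product, and a specification may mean little until a second product has been seen. SS maintain it because Weitzman's index rule fails without it, and they leave information spillovers for future research. This paper shows that feasible behavior can be characterized without independence and without a rule for optimal search.

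Theorem 1 treats the entire distribution of search paths: which options are inspected, in what order, and which is chosen. Rewards lie in $[0,1]$, only their means are fixed, and a signal before search is allowed. For all means and costs, feasibility is equivalent to a linear system with one unknown per observed path. The unknowns disappear when no option's choice probability exceeds its mean.

Theorem 2 gives a closed form for the inspection probabilities $v$, choice probabilities $d$ and welfare $U$. With means $\mu_i$ and costs $c_i\le\mu_i$, the restrictions are $d_i\le v_i\le1$ and
$$\max_i(\mu_i-c_i)\ \le\ U\ \le\ \sum_i\min\{d_i,\mu_i\}-\sum_ic_iv_i .$$
They are sufficient whenever expected search costs are at least three times the largest cost. With a common cost of at most $\sqrt2-1$, they are always sufficient.

Our first application is to a platform that controls information but takes the prior as given. If full information is worth at least three times the largest cost, Theorem 3 determines how much search the platform can induce, to within one inspection. The answer is exact for independent binary rewards and for logit rewards with small costs. In the setting of SS, independent signals attain at least $1-1/e$ of the highest pay-per-click revenue, and this constant is tight.

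Our second application is to identification. We obtain the sharp identified set for search costs when only the range of rewards is known. If costs are also unknown, optimal search has exactly one testable implication: once the path so far determines the purchase, no other option is inspected.

Finally, with i.i.d. rewards and a common cost, optimal fixed-sample search is itself optimal sequential search under some information structure. In the symmetric case of Theorem 2, price competition leaves the feasible set unchanged.

### 1.1 Related Literature

The question and the basic model are due to SS. Their information structures are special cases of ours. Optimal search with dependence is studied by Ke and Lin (2020), and Chawla et al. (2020) show that it is computationally hard. Chawla et al. (2026) study the pricing of independent inspections.

Our starting point is the obedience approach of Bergemann and Morris (2016). Makris and Renou (2023) extend it to multistage games in which signals may respond to past actions, and de Oliveira and Lamba (2025) treat information that arrives independently of actions. Here each signal is attached to an option and drawn in advance. Lemma 1 shows that such signals can replicate a mediator who observes the agent's actions. Its proof uses secret sharing (Shamir, 1979; Ito et al., 1987), which Babichenko et al. (2022) use in multi-receiver persuasion. See also Börgers et al. (2013) on complementary signals. Our main contribution is to solve the resulting constraints.

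The idea of withholding information until the agent has spent its value appears in Knoepfle (2020) and Koh and Sanguanmoo (2022). In our problem the spending comes in indivisible inspections, and the chosen option must be among them. The static bounds on rewards are familiar from Natarajan et al. (2009) and Galichon and Salanié (2022). The constant $1-1/e$ is a correlation gap in the sense of Agrawal et al. (2012). Gualdani and Sinha (2024) study identification with unknown information in static choice.

Section 2 presents the model and Section 3 the main results. Section 4 gives two extensions, and Section 5 concludes. Proofs are in Appendices A–D.

## 2 Model

There is a set $N$ of $n\ge2$ *boxes*. Box $i$ contains a *reward* $x_i\in[0,1]$ with mean $\mu_i$ and costs $c_i>0$ to open. A risk-neutral agent, *Pandora*, opens boxes one at a time and must finally choose an opened box. She receives its reward minus her costs. Write
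$$\mu^*=\max_i\mu_i,\qquad \bar c=\max_ic_i,\qquad \underline z=\max_i(\mu_i-c_i).$$
She can always secure $\underline z$ by opening one box and taking it. For a vector $y$, let $y(S)=\sum_{i\in S}y_i$. When costs are equal, $c$ also denotes their common value.

An *information structure* is a joint distribution of $x$ and signals $(s_0,s_1,\dots,s_n)$. Pandora knows this distribution. She observes $s_0$ at the outset and $s_i$ when she opens box $i$.

A *path* $\omega=(i_1,\dots,i_T;J)$ lists the opened boxes in order and the chosen box $J$. Its total cost is $C$. A strategy induces a distribution $P$ over paths, and hence a *search behavior* $v_i=\Pr(i\text{ is opened})$ and a *choice behavior* $d_i=\Pr(J=i)$. Its expected payoff is $U$. Any of these objects is *feasible* if it is induced by an optimal, possibly mixed, strategy under some information structure with means $\mu$.

**Remark 1.** The rewards constructed for Theorems 1 and 2 take only the values $0$ and $1$. Both theorems therefore also describe the binary model of SS with unrestricted dependence. When the joint distribution $F^0$ of rewards is held fixed, we say *feasible under $F^0$*. In that case rewards may be any integrable random variables.

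### 2.1 Obedience

A *node* $h=(i_1,\dots,i_k)$, with $k\ge1$, is the set of paths beginning with these openings. It represents the moment when Pandora has decided to open $i_k$ but has not yet paid. A *history* is either a node or a single complete path, which represents the moment of final choice. Any two histories are nested or disjoint.

Let $O_h$ be the set of boxes already open at $h$. The cost still to be paid is $C_h=C-c(O_h)$. The cost of taking box $b$ immediately is $c_b^h=c_b\mathbf 1\{b\notin O_h\}$.

**Lemma 1.** *A joint distribution of integrable rewards and paths is induced by an optimal strategy under some information structure if and only if*
$$\mathbb E\big[(x_J-C_h-x_b+c_b^h)\mathbf 1_h\big]\ge0\quad\text{for every history }h\text{ and box }b.\tag{OB}$$

Thus the only deviations that matter abandon the search and take one box. Since (OB) is linear, all our feasible sets are convex.

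## 3 Feasible Search Behaviors

Given $P$, define
$$D_b(h)=\mathbb E\big[(C_h-c_b^h)\mathbf 1_h\big].$$
This is the expected cost Pandora would save by taking box $b$ whenever she reaches $h$.

**Theorem 1.** *A path distribution $P$ is feasible if and only if some function $\rho$ from paths to $[0,1]$ satisfies, for every box $b$,*
$$\mathbb E[\rho\,\mathbf 1\{J=b\}]\le\mu_b,\tag{1}$$
$$D_b(h)\le\mathbb E[\rho\,\mathbf 1\{J\ne b\}\mathbf 1_h]\quad\text{for every history }h,\tag{2}$$
$$\sum_{h\in\mathcal H}\Big(D_b(h)+\mathbb E[(1-\rho)\mathbf 1_h]\Big)\le1-\mu_b\quad\text{for every disjoint family of histories }\mathcal H.\tag{3}$$
*The payoffs compatible with $P$ are exactly the resulting values of $\mathbb E\rho-c\cdot v$. If $d\le\mu$, feasibility can be checked at $\rho\equiv1$. If every path in the support costs at least $\bar c$, as under a common cost, then (3) is equivalent to $\mathbb E\rho-c\cdot v\ge\mu_b-c_b$.*

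The number $\rho(\omega)$ is the expected reward of the chosen box on path $\omega$. Condition (2) says that further search must be justified by the chance of ending somewhere other than $b$. Condition (3) says that low realizations of $x_b$ are scarce. Each history needs enough of them to deter Pandora from taking $b$, and disjoint histories cannot use the same ones. The most demanding family in (3) is found by backward induction on the tree of observed paths.

Under mild conditions, the restrictions at individual histories leave no trace in aggregate behavior.

**Theorem 2.** *Suppose $c_i\le\mu_i$ for all $i$. Every feasible triple $(v,d,U)$ satisfies*
$$d(N)=1,\qquad 0\le d\le v\le\mathbf 1,\qquad \underline z\le U\le\sum_i\min\{d_i,\mu_i\}-c\cdot v.\tag{4}$$
*Conversely, a triple satisfying (4) is feasible in each of the following cases:*

*(i) $c\cdot v\ge3\bar c$;*

*(ii) the boxes have a common cost $c\le\sqrt2-1$.*

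*The constant in (ii) cannot be increased.*

In case (ii), the feasible search behaviors therefore form the polytope
$$\Big\{v\in[0,1]^n:\ v(N)\ge1,\quad \underline z+c\,v(N)\le\min\Big\{1,\sum_i\min\{v_i,\mu_i\}\Big\}\Big\}.$$
No overlap or symmetry of the means is needed. In both cases, (4) gives the sharp welfare bounds implied by search and choice data. Its lower bound extends a conclusion of SS: these behaviors are all compatible with the lowest possible welfare.

The proof reduces to behaviors in which some boxes are always opened, some are opened only when chosen, and one box lies in between. The difficulty is to decide who opens that box. These agents must expect a high reward while remaining uncertain about where it is. The tension between these two requirements produces $\sqrt2-1$.

### 3.1 Information Design

A platform cannot choose how rewards are correlated, so we now fix a joint prior $F^0$. A *choice rule* is an $N$-valued random variable $J$ jointly distributed with $x$. Define
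$$\mathcal B=\big\{v\in[0,1]^n:\ \Pr(J=i)\le v_i\text{ for all }i\text{ and }\mathbb Ex_J-c\cdot v\ge\underline z,\text{ for some choice rule }J\big\}.$$
This convex set is static: it refers to neither signals nor search orders. Let $M=\mathbb E\max_ix_i$ and $\Delta_j=x_j-\max_{i\ne j}x_i$.

**Assumption 1.** $M-\mu^*\ge3\bar c$.

**Assumption 2.** Either (a) $\mathbb E[(\Delta_j-c_j)\mathbf 1\{\Delta_j\ge-\bar c\}]\ge0$ for all $j$, or (b) rewards are independent and take values in $\{0,1\}$.

Condition (a) says that a box within $\bar c$ of being the best leads its strongest rival, on average, by at least its cost. Consider *logit rewards* $x_i=\mu_i+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent standard Gumbel variables, centered to have mean zero. Then $\Delta_j$ is logistic with hazard rate at most $1/\sigma$. Hence (a) holds for all means and all $n$ whenever $\sigma\ge2\bar c$.

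Call a point of a set *undominated* if no other point of the set is weakly larger in every coordinate.

**Theorem 3.** *Every search behavior feasible under $F^0$ lies in $\mathcal B$. Suppose Assumption 1 holds.*

*(i) For every $v\in\mathcal B$, some $v'$ feasible under $F^0$ satisfies $\sum_i(v_i-v_i')^+\le1$.*

*(ii) If Assumption 2 also holds, the undominated behaviors feasible under $F^0$ are exactly the undominated points of $\mathcal B$. Each such behavior other than $\mathbf 1$ gives Pandora $\underline z$ under every information structure with prior $F^0$ that induces it.*

Under both assumptions, a platform with an increasing objective simply maximizes it over $\mathcal B$. For revenue $r\cdot v$ with $r\ge0$, the proof gives an optimal design that needs no signal before search. Pandora opens a fixed list of boxes, the last possibly at random, and learns nothing about rewards until she finishes. She is then told which box to take.

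We compare this with the *setting of SS*: rewards are independent and binary, $c_i<\mu_i<1$, and $1-c_i/\mu_i\ge\underline z$ for all $i$. There, one information structure induces every behavior feasible with independent signals. An approximate version of this principle holds on our frontier.

**Proposition 1.** *In the setting of SS, suppose that costs are equal, Assumption 1 holds, and $\bar T=1+(M-\mu^*)/c$ is less than $n$. There is one information structure, with no signal before search and payoff $\underline z$, that induces every undominated behavior feasible under $F^0$ up to an error of $(1-\min_i\mu_i)^{\lfloor\bar T\rfloor}$ in each coordinate.*

**Proposition 2.** *In the setting of SS, for every $r\ge0$ and feasible $v$, independent signals induce some $\bar v$ with $r\cdot\bar v\ge(1-1/e)\,r\cdot v$. The constant cannot be improved, even if $v$ must be feasible under the independent prior.*

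### 3.2 Identification Problems

Suppose an analyst observes $P$ and knows only that rewards lie in $[0,1]$.

**Proposition 3.** *A positive cost vector is consistent with $P$, for some means and information structure, if and only if*
$$\mathbb E[C_h\mid h]-c_b^h\le\Pr(J\ne b\mid h)\tag{5}$$
*for every box $b$ and every node $h$ of positive probability. Such a vector exists if and only if every such node with $\Pr(J=b\mid h)=1$ opens box $b$.*

For example, suppose two boxes are always opened in the same order and each is chosen half of the time. Under independence no positive cost explains these data. Without it, the identified set for a common cost is $(0,1/2]$.

For logit rewards, aggregate data bound search costs by the entropy of market shares, $H(d)=-\sum_id_i\ln d_i$.

**Proposition 4.** *Consider logit rewards with known scale $\sigma$ and unknown means. Let $d$ be a strictly positive probability vector and $d\le v\le\mathbf 1$. If $(v,d)$ is feasible under some such prior, then*
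$$\sum_ic_i(v_i-d_i)\le\sigma H(d).$$
*The converse holds whenever $2\bar c\le\sigma\ln(1/\max_id_i)$.*

## 4 Extensions

### 4.1 Fixed-Sample Search

In Stigler's (1961) model, the agent commits to a sample size. Empirical work has sought to distinguish this protocol from sequential search (De los Santos et al., 2012).

**Proposition 5.** *Let rewards be i.i.d. and integrable, with a common cost. Let $k$ maximize $\mathbb E\max_{i\le k}x_i-kc$. Consider opening $k$ boxes in uniformly random order and choosing the best, with ties broken uniformly. The resulting joint distribution of rewards and paths is induced by optimal sequential search under some information structure.*

With independent signals and none before search, this is impossible for $k\ge2$, because Weitzman's rule stops after the first box with positive probability. Rejecting sequential search on such data therefore requires an assumption about what inspections reveal, even if the analyst observes all rewards.

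### 4.2 Price Competition

As in SS, let each box belong to a seller with zero production cost. Sellers know the information structure but observe no realizations. They simultaneously post prices $t_i\ge0$, possibly at random. Pandora sees the prices, searches optimally, and pays the seller she chooses.

**Proposition 6.** *Suppose all boxes have the same mean $\mu$ and the same cost $c\le\min\{\mu,\sqrt2-1\}$. The pairs $(v,d)$ arising in equilibrium under some information structure are exactly the feasible pairs. Each arises with zero prices.*

## 5 Conclusion

Independence is what makes Pandora's own problem tractable, but the analyst can do without it. With bounded rewards and given means, feasible paths are described by a linear system. Under the conditions of Theorem 2, aggregate behavior is described by a budget.

Our closed forms do not cover short searches with unequal costs, or the lower boundary of the feasible set under a fixed prior. In those cases one must use Theorem 1 and Lemma 1, respectively. Our constructions also use strongly complementary signals. It remains open which behaviors survive when that complementarity is bounded.

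## Appendix A: Proofs of Lemma 1 and Theorem 1

We begin with a construction and a test for optimality.

**Lemma A.1.** *Let $(\xi_S)_{S\subseteq N}$ be finite-valued messages, and let $\Pi$ be an integrable random variable, all jointly distributed with $x$. Write $\mathcal M_S=(\xi_{S'})_{S'\subseteq S}$. Suppose that*
$$\mathbb E[\Pi-x_b+c(S)\mid\mathcal M_S]\ge0\quad\text{whenever }b\in S.\tag{6}$$
*Then there are signals, with $s_0=\xi_\emptyset$, under which opening $S$ reveals $\mathcal M_S$ and no strategy yields more than $\mathbb E\Pi$.*

*Proof.* Encode all messages in one finite cyclic group. For each nonempty $S$, draw shares $(u_{S,i})_{i\in S}$ uniformly subject to their sum being $\xi_S$. Conditional on all the original variables, do this independently across sets. Let $s_i=(u_{S,i})_{S\ni i}$.

Suppose $S$ is open. For $S'\subseteq S$, Pandora sees every share of $\xi_{S'}$. These shares reveal $\xi_{S'}$, and their conditional distribution depends only on it. For $S'\not\subseteq S$, she sees a proper subset of the shares, which is uniform regardless of the original variables. Conditioning on her signals is therefore equivalent to conditioning on $\mathcal M_S$.

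Fix a pure strategy. The event that it ends with opened set $S$ and choice $b$ is determined by $s_0$ and $(s_i)_{i\in S}$. Integrate (6) over this event and sum over $(S,b)$. This bounds the strategy's payoff by $\mathbb E\Pi$. The bound extends to mixtures. ∎

**Proof of Lemma 1.** Pandora knows when she has reached $h$ and could take $b$ at that moment. Optimality therefore implies (OB).

Conversely, suppose (OB) holds. If $S$ is the set of the first $|S|$ boxes on $\omega$, let $\xi_S$ be the next action on $\omega$, either an opening or the final choice. Otherwise let $\xi_S$ be a null message. Following these messages produces $\omega$ and the payoff $\Pi=x_J-C$.

Fix $S$. Let $h(S)$ be the first node of $\omega$ that opens a box outside $S$, or $\omega$ itself if there is none. Then $\mathcal M_S$ and $h(S)$ determine each other. For each possible value $h$, the event $\{h(S)=h\}$ is the history $h$.

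If $b\in S$, then $O_h\cup\{b\}\subseteq S$, so $c(S)\ge c(O_h)+c_b^h$. Thus, on $h$,
$$\Pi-x_b+c(S)\ge x_J-C_h-x_b+c_b^h.$$
Now (OB) gives (6), and following the messages is optimal by Lemma A.1. ∎

We will repeatedly use the inequality
$$C_h-c_b^h\le C-c_b\quad\text{on }h.\tag{7}$$
It holds because either $c_b^h=c_b$ or $b\in O_h$. It is an equality at the *first nodes*, where $O_h=\emptyset$.

**Proof of Theorem 1.** Given $\rho$ and $b$, put
$$L(h)=D_b(h)+\mathbb E[(1-\rho)\mathbf 1_h].$$
Call a measure $\nu$ on paths *admissible* if:

- $0\le\nu(\omega)\le P(\omega)$ for every path;
- $\nu(\omega)=(1-\rho(\omega))P(\omega)$ on paths with $J=b$;
- $\nu(h)\ge L(h)$ for every history.

Suppose $P$ is feasible. Set $\rho(\omega)=\mathbb E[x_J\mid\omega]$ and $\nu(\omega)=\mathbb E[(1-x_b)\mathbf 1_\omega]$. Then (OB) is precisely $\nu(h)\ge L(h)$. So $\nu$ is admissible, with mass $1-\mu_b$.

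Conversely, suppose each $b$ has an admissible measure $\nu_b$ of mass $1-\mu_b$. Conditional on $\omega$, draw independent binary rewards with $\Pr(x_b=0\mid\omega)=\nu_b(\omega)/P(\omega)$. They have means $\mu$, satisfy (OB), and give $\mathbb E[x_J\mid\omega]=\rho(\omega)$. By Lemma 1, $P$ is feasible with payoff $\mathbb E\rho-c\cdot v$.

It remains to show that an admissible measure of mass $1-\mu_b$ exists exactly when (1)–(3) hold. The largest measure satisfying the first two requirements is
$$\nu^+(\omega)=P(\omega)\big(1-\rho(\omega)\mathbf 1\{J=b\}\big).$$
Condition (1) says that its mass is at least $1-\mu_b$, and (2) says that it is admissible. Both are therefore necessary. Summing $\nu(h)\ge L(h)$ over a disjoint family gives (3).

Now assume (1)–(3). Let $\nu^-$ be an admissible measure of least mass, and call $h$ *tight* if $\nu^-(h)=L(h)$. Every path with positive $\nu^-$-mass lies in a tight history. Indeed, a path with $J=b$ is itself tight, and on any other path the mass could otherwise be reduced. The maximal tight histories are disjoint, so (3) bounds the mass of $\nu^-$ by $1-\mu_b$. A convex combination of $\nu^-$ and $\nu^+$ has the required mass.

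If $d\le\mu$, then $\rho\equiv1$ satisfies (1), and raising $\rho$ relaxes (2) and (3). Finally, suppose $C\ge\bar c$ almost surely. Then $1-\rho+C-c_b\ge0$, so (7) bounds the left side of (3) by $1-\mathbb E\rho+c\cdot v-c_b$. The family of first nodes attains this bound, which proves the last claim. ∎

## Appendix B: Proof of Theorem 2

Necessity follows from $U\ge\underline z$ and $\mathbb E[x_j\mathbf 1\{J=j\}]\le\min\{d_j,\mu_j\}$.

**Step 1: Reduction to vertices.** For $g\le v\le\mathbf 1$, consider the polytope
$$W(g,v)=\{w:\ g\le w\le\mathbf 1,\ c\cdot w=c\cdot v\},$$
which contains $v$. At a vertex, at most one coordinate lies strictly between its bounds. Hence there are a partition $N=A\cup\{k\}\cup Q$ and a number $\theta\in[0,1]$ such that
$$w_i=1\ \ (i\in A),\qquad w_k=g_k+\theta(1-g_k),\qquad w_i=g_i\ \ (i\in Q).\tag{8}$$

Take a triple satisfying (4). By convexity, we may assume that $v$ is a vertex of $W(d,v)$. Write $v_k=d_k+\eta$.

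Since $c_j\le\mu_j\le1$ and $U\ge\underline z\ge0$, we can choose numbers $m_j$ with
$$c_jd_j\le m_j\le\min\{d_j,\mu_j\},\qquad m(N)=U+c\cdot v.$$
We will make $m_j$ the *reward mass* $\mathbb E[\rho\,\mathbf 1\{J=j\}]$. Because $U\ge\mu_b-c_b\ge m_b-c_b$,
$$m(N\setminus b)\ge c\cdot v-c_b\quad\text{for all }b.\tag{9}$$

**Step 2: Paths.** Think of a unit mass of agents, of whom $d_j$ choose $j$. Everyone opens the boxes of $A$ in a fixed order. A selected *group* then opens $k$. Finally, each agent opens her chosen box if it is still closed.

The group contains mass $\alpha_j$ of those choosing $j$, with reward mass $\beta_j$. We require $(\alpha_k,\beta_k)=(d_k,m_k)$ and
$$0\le\beta_j\le\alpha_j,\qquad 0\le m_j-\beta_j\le d_j-\alpha_j\quad\text{for all }j.$$
For $j\in Q$ we also require $\beta_j\ge c_j\alpha_j$ and, if $A\ne\emptyset$, that $m_j-\beta_j\ge c_j(d_j-\alpha_j)$. On each path, $\rho$ is reward mass divided by probability. The group's *size* is $\alpha(N\setminus k)$. A group of size $\eta$ produces $(v,d,U)$.

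We check the conditions of Theorem 1. Condition (1) holds by construction. In case (i), $3\bar c\le c\cdot v\le c(A)+2\bar c$, so $c(A)\ge\bar c$. In both cases, therefore, every path costs at least $\bar c$, and (3) follows from $U\ge\underline z$.

Condition (2) is automatic at complete paths. At nodes opening a box of $A$, it follows from (7) and (9). At nodes opening a box of $Q$, it follows from the lower bounds on reward masses. The one exception concerns agents outside the group when $A=\emptyset$; costs are then equal and $D_b(h)=0$.

At the node opening $k$, condition (2) reads
$$\beta(N\setminus b)\ge\big(c_k-c_b\mathbf 1\{b\notin A\}\big)\alpha(N)+\sum_{j\in Q}c_j\alpha_j\quad\text{for all }b.\tag{10}$$
Call a group *valid* if it satisfies (10). Valid groups form a convex set. The group of size zero is valid, because $m_k\ge c_kd_k$. It therefore suffices to find a valid group of size at least $\eta$.

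**Step 3: Long searches.** The *full group* $(\alpha,\beta)=(d,m)$ has size $1-d_k\ge\eta$.

In case (i), the right side of (10) is at most $2\bar c\le c\cdot v-c_b$. In case (ii) with $|A|\ge2$, it is at most $c(1+d(Q))\le c(v(N)-1)$. In both situations (9) makes the full group valid.

From now on costs are equal, $c\le\sqrt2-1$, and $|A|\le1$.

**Step 4: The case $A=\emptyset$.** Here (10) requires $\beta(N\setminus b)$ to be at least $c$ times the size. Let $\kappa=\min_bm(N\setminus b)$, so that $\kappa\ge c\eta$ by (9). Put $m_j'=\min\{m_j,\kappa\}$. For every $b$, we have $m'(N\setminus b)\ge\kappa\ge m_b'$, and hence $m'(N\setminus b)\ge m'(N)/2$.

Since $c\le1/2$, the group with $\alpha_j=\beta_j=m_j'$ for $j\ne k$ is valid. If its size is below $\eta$, move it along the segment toward the full group until its size is $\eta$. On this segment $\beta\ge m'$, so $\beta(N\setminus b)\ge\kappa\ge c\eta$. The resulting group is valid.

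**Step 5: The case $A=\{a\}$.** Put $u_j=m_j-cd_j\ge0$. Since $v(N)-1=d(N\setminus a)+\eta$, inequality (9) gives
$$u(N\setminus a)\ge c\eta,\qquad m_a+m_k+u(Q\setminus b)\ge cd_b\quad(b\in Q).\tag{11}$$
Consider groups with $\beta_j=u_j+c\alpha_j$ for $j\in Q$. For them, (10) is automatic when $b=k$. For $b=a$ and $b\in Q$, it becomes respectively
$$u(N\setminus a)\ge c\,\alpha(N\setminus k),\qquad \beta_a+m_k+u(Q\setminus b)\ge c\alpha_b.\tag{12}$$
The full group has this form and satisfies the second family of inequalities by (11).

Define another group of this form by
$$\alpha_j=\beta_j=\frac{u_j}{1-c}\quad(j\in Q),\qquad \alpha_a=\beta_a=\min\{m_a,\ c\,\alpha(Q)\}.$$
It meets the requirements of Step 2, since $\alpha_j\le d_j$ and $m_j-\beta_j=c(d_j-\alpha_j)$ on $Q$. It satisfies the second family in (12): use (11) if $\beta_a=m_a$, and $\beta_a\ge c\alpha_b$ otherwise. Moreover,
$$c\,\alpha(N\setminus k)\le\frac{c(1+c)}{1-c}\,u(Q)\le u(Q),$$
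because $c\le\sqrt2-1$. This group is therefore valid.

If its size is below $\eta$, move it toward the full group until its size is $\eta$. The second family in (12) holds by convexity, and the first inequality holds by (11). This proves sufficiency.

**Step 6: Sharpness.** Let $n=3$, $\mu_i=1/2$ and $\sqrt2-1<c\le1/2$. Then
$$d=(\tfrac12,\tfrac12,0),\qquad v=(1,\tfrac12,\tfrac12),\qquad U=\underline z$$
satisfy (4). Suppose they are feasible. Box 2 is opened only when it is chosen. By (2) with $b=2$, no opening can follow it.

Take a node $h$ of positive probability that opens box 3, and note that $2\notin O_h$. Let $q=\Pr(J=2\mid h)$. Since box 1 is always opened,
$$\mathbb E[C_h\mid h]=c(1+q)+c_1^h.$$
Condition (2) gives $c(1+q)\le q$ for $b=1$, and $cq\le1-q$ for $b=2$. Thus $c/(1-c)\le q\le1/(1+c)$. This forces $c\le\sqrt2-1$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

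A *list plan* $(A,k,\theta)$, with $k\notin A$, proceeds as follows. Pandora opens $A$ in a fixed order. A coin independent of $x$ shows heads with probability $\theta$, in which case she also opens $k$. Let $S$ be the set opened so far. She is then recommended a box $J$, opens it if necessary, and chooses it. Write $y_j=x_j-c_j\mathbf 1\{j\notin S\}$.

**Lemma C.1.** *A list plan satisfies (OB) if:*

*(a) its payoff is at least $\underline z$;*

*(b) $\mathbb E[y_J\mid\text{heads}]\ge\mu^*+\bar c$ when $\theta>0$;*

*(c) $\mathbb E[(y_j-y_b)\mathbf 1\{J=j\}\mid S]\ge0$ for all $j$ and $b$.*

*Proof.* At nodes opening a box of $A$, use (a) and (7). At later histories it suffices to check heads and tails separately, since the inequalities add. Condition (b) covers the opening of $k$ after heads, because the coin is independent of $x$. Condition (c) covers the final opening. It also covers the final choice, since sinking $c_j$ only favors $j$ over the other boxes. ∎

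**Proof of Theorem 3.** Feasible behavior lies in $\mathcal B$ because $U\ge\underline z$. Say that $J$ *supports* $v$ if it satisfies the conditions defining $\mathcal B$. Viewed as measurable maps from rewards to lotteries, choice rules form a weak* compact set on which $\Pr(J=i)$ and $\mathbb Ex_J$ are continuous. Hence $\mathcal B$ is compact, and each of its points lies below an undominated one.

*Part (i).* Let $J$ support $v$, with choice probabilities $d$. For each vertex of $W(0,v-d)$, take the list plan given by (8) and recommend a box maximizing $y_j$. Condition (c) is immediate.

Let $Z=\mathbb E\max_j(x_j-c_j)$. The plan's payoff is at least
$$Z-c\cdot(v-d)\ge\mathbb Ex_J-c\cdot v\ge\underline z,$$
which gives (a). Also $Z\ge M-\bar c\ge\mu^*+\bar c$, which gives (b). Mixing these plans yields a feasible $v'\ge v-d$. Since $d(N)=1$, the claim follows.

*Part (ii).* If $\mathbf 1\in\mathcal B$, it is the only undominated point, and opening every box before choosing the best satisfies Lemma C.1. Otherwise take an undominated $v\ne\mathbf 1$. Every supporting rule satisfies
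$$\mathbb Ex_J-c\cdot v=\underline z,\tag{13}$$
since slack would allow us to raise a coordinate. This proves the welfare claim. It remains to show that $v$ is feasible.

Fix a supporting rule. We claim that
$$x_J\ge x_b-c_b\quad\text{almost surely, for every }b.\tag{14}$$
Suppose this fails for $b$ on an event of probability $\epsilon>0$. Choose $b$ on that event, and replace $v_b$ by $\min\{1,v_b+\epsilon\}$. The new rule supports the new vector with slack. This contradicts undominatedness if the vector has changed, and (13) if it has not.

By (14) and Assumption 1, $\mathbb Ex_J\ge M-\bar c\ge\mu^*+2\bar c$. By (13), $c\cdot v>2\bar c$. Consequently $A\ne\emptyset$ at every vertex of $W(g,v)$, whenever $0\le g\le v$ and $g(N)\le1$.

Suppose Assumption 2(a) holds. By (14), up to null sets,
$$\{\Delta_j>c_j\}\subseteq\{J=j\}\subseteq\{\Delta_j\ge-\bar c\}.$$
Hence, for $b\ne j$,
$$\mathbb E[(x_j-c_j-x_b)\mathbf 1\{J=j\}]\ge\mathbb E[(\Delta_j-c_j)\mathbf 1\{J=j\}]\ge\mathbb E[(\Delta_j-c_j)\mathbf 1\{\Delta_j\ge-\bar c\}]\ge0.$$
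Let $d$ be the distribution of $J$. For each vertex of $W(d,v)$, use the list plan (8) with recommendation $J$ and a coin independent of $(x,J)$. It induces that vertex. Condition (a) follows from (13), condition (b) from $\mathbb Ex_J\ge\mu^*+2\bar c$, and condition (c) from the last display. By convexity, $v$ is feasible.

Suppose instead that Assumption 2(b) holds. Then $\bar c\le1/3$, so (14) gives $x_J=\max_ix_i$. Call box $i$ *good* if $x_i=1$, and define
$$g_j=\Pr(J=j,\ x_j=1),\qquad \Lambda(S)=1-\prod_{i\in S}(1-\mu_i).$$
Then $g\le v$ and $g(S)\le\Lambda(S)$, with equality at $S=N$.

We use the following theorem of Edmonds (1970). If $f$ is submodular and $f(\emptyset)=0$, its *base polytope*
$$\{g:\ g(S)\le f(S)\text{ for all }S,\ \ g(N)=f(N)\}$$
is the convex hull of the vectors of successive increments of $f$ along the orders of $N$.

The function $\Lambda$ is submodular, and its increments along an order are the probabilities of being the first good box. Hence $g$ is also generated by recommending the first good box in a random order independent of $x$.

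For each vertex of $W(g,v)$, use the list plan (8) with this recommendation and an independent coin. If no box is good, recommend a fixed box of $A$. The plan induces the vertex, and (a) and (b) hold as before. For $j\in A$, condition (c) holds because the recommended box is always best. For $j\notin A$, the recommended box is good, while any other box $b$ is good with conditional probability at most $\mu_b\le1-3\bar c$. So (c) holds again, and $v$ is feasible.

In both cases each plan begins with a fixed box and needs no signal before search. For a linear objective with nonnegative weights, one of these plans is optimal. ∎

## Appendix D: Proofs of Propositions 1–6

**Proof of Proposition 1.** Draw $K\in\{\lfloor\bar T\rfloor,\lceil\bar T\rceil\}$ independently of $x$, with mean $\bar T$. Then $4\le K\le n$. Define messages as follows.

- If $|S|=2$, then $\xi_S=K$.
- If $|S|=K-1$, then $\xi_S=x$ when some box is good but none in $S$ is. Otherwise $\xi_S$ is "wait."
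- If $|S|=K$, then $\xi_S=x$.

All other messages are null.

Given any order, Pandora can open its first $K-1$ boxes. If $x$ is revealed, she opens the first good box and takes it. Otherwise she opens the next box, learns $x$, and takes the best opened box. Her payoff is $\Pi=\max_ix_i-cK$, with mean $\underline z$.

We verify (6). For $|S|=1$ it follows from $\underline z\ge\mu_b-c$. For $2\le|S|\le K-2$ it follows from $cK\le M-\mu^*+2c$. It holds pointwise when $|S|\ge K$, and when $|S|=K-1$ and $x$ is revealed.

After "wait," it suffices to show that $\Lambda(S)-\mu_b\ge c$, since this difference equals $\mathbb E[(\max_ix_i-x_b)\mathbf 1\{\text{wait}\}\mid K]$. Put $a=c/(1-\underline z)$. Assumption 1 gives $a\le1/4$, and the setting of SS gives $\mu_i\ge a$. As $|S|\ge3$,
$$\Lambda(S)-\mu_b\ge(1-\mu^*)\big(1-(1-a)^2\big)=c(1-a)(2-a)\ge c.$$
By Lemma A.1, the strategy is optimal for every order.

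Let $\delta(S)=M-\Lambda(S)$ and $f(S)=\min\{|S|,\ \bar T-\delta(S)\}$. The minimum of two submodular functions with monotone difference is submodular (Lovász, 1983), so $f$ is submodular. By the proof of Theorem 3, an undominated $v$ satisfies $v(N)=\bar T$ and $v(N\setminus S)\ge g(N\setminus S)\ge\delta(S)$. It therefore lies in the base polytope of $f$. By Edmonds' theorem, it suffices to approximate each vector of increments of $f$.

Fix an order with initial segments $S_j$, and put $\ell=\lfloor\bar T\rfloor$. Given $K$, the expected number of openings in $S_j$ is $j$ if $j<K$, and $K-\delta(S_j)$ otherwise. Its average over $K$ equals $f(S_j)$ for every $j\ne\ell$. At $j=\ell$, both quantities lie in $[\ell-\delta(S_\ell),\ell]$. Each increment is therefore matched to within $\delta(S_\ell)\le(1-\min_i\mu_i)^\ell$. ∎

**Proof of Proposition 2.** Put $a_i=c_i/(1-\underline z)$, and label the boxes so that $r_i/a_i$ is nonincreasing. By Theorem 1 of SS, independent signals induce $\bar v_i=\prod_{j<i}(1-a_j)$.

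Every feasible $v$ satisfies $a\cdot v\le1$. For each $k$,
$$\sum_{i\le k}a_i\bar v_i=1-\prod_{i\le k}(1-a_i)\ge\Big(1-\frac1e\Big)\min\Big\{1,\sum_{i\le k}a_i\Big\}\ge\Big(1-\frac1e\Big)\sum_{i\le k}a_iv_i.$$
Summation by parts with weights $r_i/a_i$ gives the bound.

For tightness, take $r=\mathbf 1$, $\mu_i=1/2$ and $c=(1/2-2^{-n})/(n-1)$. Opening all boxes in a fixed order and choosing the best yields $\underline z$, and satisfies (OB) by (7). Its revenue is $n$. By Theorem 1 of SS, the highest revenue with independent signals is $(1-(1-a)^n)/a$, where $a=c/(1/2+c)$. Since $na\to1$, the ratio tends to $1-1/e$. ∎

**Proof of Proposition 3.** Necessity follows from (2). For sufficiency, set $x_b=\mathbf 1\{J=b\}$. Then (OB) is (5) at nodes and is automatic at complete paths.

Suppose $\Pr(J=b\mid h)=1$ and $h$ opens another box. Then the left side of (5) is positive and the right side is zero. Conversely, suppose this never happens. A node with $\Pr(J=b\mid h)=1$ then opens $b$ and is followed by no further opening, so (5) holds with equality. The finitely many remaining inequalities have positive right sides and hold for small costs. ∎

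**Proof of Proposition 4.** We use the standard properties of Gumbel variables: the index maximizing $\varepsilon_i+\ln d_i$ has distribution $d$, and the maximum is independent of this index and has mean zero.

It follows that every choice rule with distribution $d$ satisfies $\mathbb E\varepsilon_J\le H(d)$. Feasibility therefore gives
$$\mu\cdot d+\sigma H(d)-c\cdot v\ge\underline z\ge(\mu-c)\cdot d,$$
which is the stated bound.

Conversely, take $\mu_i=c_i$, so that $\underline z=0$ and $\mu^*=\bar c$. Let $J$ be the maximizing index. Then $\mathbb E[\varepsilon_j\mid J=j]=-\ln d_j$. For $b\ne j$, the event $\{J=j\}$ is decreasing in $\varepsilon_b$, so $\mathbb E[\varepsilon_b\mid J=j]\le0$. Hence
$$\mathbb E[x_j-c_j-x_b\mid J=j]\ge\sigma\ln(1/d_j)-c_b\ge0,\qquad \mathbb E[x_J-c_J]=\sigma H(d)\ge2\bar c.$$
At every vertex of $W(d,v)$, the list plan with recommendation $J$ and an independent coin therefore satisfies (b) and (c) of Lemma C.1. Condition (a) is the assumed entropy bound. Mixing these plans gives $(v,d)$. ∎

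**Proof of Proposition 5.** Let $M_k=\mathbb E\max_{i\le k}x_i$, and let $\mu$ be the common mean. Conditional on any node, the chosen reward has mean $M_k$ and each $x_b$ has mean $\mu$. Thus (OB) at nodes follows from (7) and $M_k-kc\ge\mu-c$.

At a complete path, the chosen box is the best opened box. By symmetry its conditional mean is $M_k\ge\mu$, while unopened boxes have conditional mean $\mu$. So (OB) holds there too, and Lemma 1 applies. ∎

**Proof of Proposition 6.** Take a feasible pair. By Theorem 2, some information structure induces it with payoff $\underline z=\mu-c$. Suppose seller $i$ alone charges $t_i>0$. Any strategy that buys from $i$ with positive probability now yields less than $\underline z$. Opening another box and taking it still yields $\underline z$. The seller therefore makes no sales, and zero prices form an equilibrium.

Conversely, take any information structure and realized prices $t$. Optimality gives
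$$\mathbb Ex_J-c\,v(N)-t\cdot d\ge\mu-c-\min_it_i.$$
Since $t\cdot d\ge\min_it_i$ and $\mathbb Ex_J\le\sum_i\min\{d_i,\mu\}$, the triple $(v,d,\underline z)$ satisfies (4). The pair is feasible by Theorem 2. Averaging over realized prices preserves feasibility. ∎

## References

Agrawal, S., Y. Ding, A. Saberi, and Y. Ye (2012). Price of correlations in stochastic optimization. *Operations Research* 60.

Babichenko, Y., I. Talgam-Cohen, H. Xu, and K. Zabarnyi (2022). Multi-channel Bayesian persuasion. *ITCS*.

Bergemann, D., and S. Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11.

Börgers, T., A. Hernando-Veciana, and D. Krähmer (2013). When are signals complements or substitutes? *Journal of Economic Theory* 148.

Chawla, S., D. Christou, T. Dang, and Z. Huang (2026). Pricing Pandora's boxes: Revenue maximization in sequential information acquisition. arXiv:2607.23359.

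Chawla, S., E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang (2020). Pandora's box with correlations: Learning and approximation. *FOCS*.

De los Santos, B., A. Hortaçsu, and M. Wildenbeest (2012). Testing models of consumer search using data on web browsing and purchasing behavior. *American Economic Review* 102.

de Oliveira, H., and R. Lamba (2025). Rationalizing dynamic choices. arXiv:2504.05251.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Galichon, A., and B. Salanié (2022). Cupid's invisible hand: Social surplus and identification in matching models. *Review of Economic Studies* 89.

Gualdani, C., and S. Sinha (2024). Identification in discrete choice models with imperfect information. *Journal of Econometrics*.

Ito, M., A. Saito, and T. Nishizeki (1987). Secret sharing scheme realizing general access structure. *IEEE Globecom*.

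Ke, T. T., and S. Lin (2020). Informational complementarity. *Management Science* 66.

Knoepfle, J. (2020). Dynamic competition for attention. Working paper.

Koh, A., and S. Sanguanmoo (2022). Attention capture. arXiv:2209.05570.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.

Makris, M., and L. Renou (2023). Information design in multistage games. *Theoretical Economics* 18.

Natarajan, K., M. Song, and C.-P. Teo (2009). Persistency model and its applications in choice modeling. *Management Science* 55.

Sato, H., and R. Shirakawa (2026). Feasible search behavior. arXiv:2609.16431.

Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22.

Stigler, G. (1961). The economics of information. *Journal of Political Economy* 69.

Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47.
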